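\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The cost of merging subspaces two at a time, with applications to unions and intersections of quantum tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Warsi and Dasgupta form an approximate union or intersection of $m$ projectors by merging them two at a time along a tree. At fixed accuracy, this multiplies an error probability by $m^{O(\log\log m)}$. We prove that a loss of this form is inherent in pairwise merging. We allow any binary tree that uses each projector once, and any deterministic merging rules that do not depend on the states and leave a projector unchanged when it is merged with the trivial one. At accuracy $1/10$ and in large dimension, the overhead is at least $m^{\frac12\log\log m}$. For basis-independent rules, the optimum over all trees is $m^{(2+o(1))\log\log m}$, and we compute it exactly on the balanced tree. As an application, we replace the additive error in their intersection lemma for $m=2^t$ hypotheses by at most its square. For additive errors up to $1/100$, no basis-independent pairwise scheme improves on this by more than a factor of $9$. Our bounds separate pairwise constructions from those that treat all the projectors at once, whose overhead does not grow with $m$.
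\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mathcal A_1,\dots,\mathcal A_m$ be subsets of a finite set. Their union contains each of them, and its probability is at most the sum of their probabilities. It can also be formed two sets at a time, in any order, without remembering how the partial unions arose.

In the quantum setting, sets are replaced by subspaces $Z_1,\dots,Z_m$ of $\CC^d$, which we identify with their projectors. The linear span is a poor substitute for the union, because two nearly parallel lines span a whole plane. One asks instead for a projector $Z^\star$ such that
\begin{align}
Z^\star&\succeq Z_i-\delta\I\qquad\text{for every }i,\label{acc}\\
Z^\star&\preceq K\sum_{i=1}^m Z_i.\label{over}
\end{align}
On every state, $Z^\star$ then accepts almost as often as each $Z_i$, and it obeys the union bound up to the factor $K$. Taking complements gives an approximate intersection.

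Warsi and Dasgupta \cite{WD}, like Anshu, Jain and Warsi \cite{AJW} before them, treat two projectors using Jordan's lemma and then iterate along a tree. For $m=2^t$ and a total acceptance loss $\delta$, their union lemma \cite[Lemma 9]{WD} multiplies the largest false-acceptance probability by $(6t/\delta)^{2t}$. For intersections they give a parallel and a sequential construction \cite[Lemmas 5 and 6]{WD}, and they observe that the parallel one has the better bound. It is natural to ask whether a better rule for two projectors, or a better tree, could make the loss polynomial in $m$. We show that it cannot, in the following model.

\begin{definition}\label{def:scheme}
A \emph{rule} is any function $R$ from pairs of subspaces of $\CC^d$ to subspaces of $\CC^d$ such that
\begin{equation}
R(P,0)=R(0,P)=P,\qquad R(P,Q)\subseteq P\vee Q,\label{rule}
\end{equation}
where $P\vee Q$ is the linear span. A \emph{scheme} is a rooted binary tree with $m$ leaves, together with a rule $R_v$ at each internal node $v$. We place $Z_i$ on leaf $i$, evaluate the tree, and call the value at the root $Z^\star$.

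The scheme is \emph{$\delta$-accurate} if \eqref{acc} holds for all inputs. Its \emph{overhead} is the least $K\leq\infty$ for which \eqref{over} holds for all inputs. It is \emph{covariant} if $R_v(UPU^\dagger,UQU^\dagger)=UR_v(P,Q)U^\dagger$ for every node $v$ and every unitary $U$.
\end{definition}

The first condition in \eqref{rule} says that a partial union is treated like an input. The second follows from the first whenever the overhead is finite. Rules may differ from node to node, and they need not be continuous or even measurable. The constructions in \cite{WD,AJW} are covariant schemes, after taking complements in the case of intersections.

Our first result settles the covariant case. Throughout, $m\geq2$ and $t:=\log m$, where $\log$ is taken to base two.

\begin{theorem}[\textbf{Covariant rules}]\label{thm:cov}\leavevmode
\begin{enumerate}
\item[(a)] Let $0<\delta\leq1/10$ and $d\geq21m$. Every covariant $\delta$-accurate scheme, on any tree, has overhead at least
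\begin{equation}
\left(\frac{t}{3\delta}\right)^{2t}.\label{covall}
\end{equation}
\item[(b)] Let $t$ be an integer and $\delta=\sin\Delta$ with $0<\Delta<\pi/4$. On the balanced tree, the least overhead that covariant $\delta$-accurate schemes can guarantee in all dimensions is exactly
\begin{equation}
\left(2\sin^2\frac{\Delta}{t}\right)^{-t}.\label{covexact}
\end{equation}
\end{enumerate}
\end{theorem}

Part (b) replaces the factor $(6t/\delta)^{2t}$ above by at most $(t/\delta)^{2t}$. Part (a) shows that changing the tree can save at most a further polynomial factor.

A rule that is not covariant has much more freedom. For example, it can round its output to a fixed net, or record the history of the computation in the low-order digits of its output. Our second result shows that the overhead still cannot be polynomial.

\begin{theorem}[\textbf{Arbitrary rules}]\label{thm:arb}\leavevmode
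\begin{enumerate}
\item[(a)] Let $0<\delta\leq1/10$. There is a $d_0(m,\delta)$ such that, for $d\geq d_0(m,\delta)$, every $\delta$-accurate scheme, on any tree, has overhead at least
\begin{equation}
\left(\frac{t}{96\,\delta^2}\right)^{t/2}\geq m^{\frac12\log\log m}.\label{arball}
\end{equation}
\item[(b)] Let $0<\delta<1/2$. Every $\delta$-accurate scheme on a tree of depth $D<d$ has overhead at least $(2\delta)^{-2D}$.
\end{enumerate}
\end{theorem}

We apply these theorems to the intersection problem of \cite{WD}. Fix $\eps>0$ and $\eta$ with $m\eps\leq\eta<1$. Let $\rho,\sigma_1,\dots,\sigma_m$ be states and $k_1,\dots,k_m$ real numbers. Suppose that the projectors $\Pi_i:=\{2^{-k_i}\rho\succ\sigma_i\}$ satisfy $\tr[\Pi_i\rho]\geq1-\eps$. Run a scheme on $Z_i:=\I-\Pi_i$, and put $\Pi^\star:=\I-Z^\star$. We say that a family of schemes, one for each dimension, \emph{achieves the additive term} $\gamma>0$ if in every such situation
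\begin{equation}
\tr[\Pi^\star\rho]\geq1-\eta,\qquad \tr[\Pi^\star\sigma_i]\leq2^{-k_i}+\gamma\quad\text{for every }i.\label{test}
\end{equation}
As in \cite{WD}, the schemes may depend on $m$ and on the error parameters, but not on the states.

\begin{corollary}\label{cor:test}
In this setting, the following hold.
\begin{enumerate}
\item[(a)] If $t$ is an integer, covariant schemes achieve $\gamma=t^2(\eps/\eta)^{1/t}$. For every $m$, if covariant schemes on any trees achieve $\gamma\leq1/100$, then $\gamma\geq\frac19\,t^2(\eps/\eta)^{1/t}$.
\item[(b)] On the sequential tree, $\gamma=4(\eps/\eta)^{1/(m-1)}$ is achievable whenever this number is less than $1$. If arbitrary schemes on that tree achieve $\gamma\leq1/100$, then $\gamma\geq\frac14(\eps/\eta)^{1/(m-1)}$.
\item[(c)] If arbitrary schemes on any trees achieve $\gamma\leq1/100$, then $\eps\leq m^{-\frac12\log\log m}$.
\end{enumerate}
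\end{corollary}

For comparison, \cite[Lemma 5]{WD} has $\eta=(t+1)\eps^{1-t\beta}$ and $\gamma=O(t^{3/2})\eps^{\beta/2}$. Part (a) gives $\eta=\eps^{1-t\beta}$ and $\gamma=t^2\eps^{\beta}$ whenever $\eps^\beta\leq1/2$. Thus the exponent of $\eps$ in the additive term can be doubled, and this is the limit for covariant schemes. Parts (a) and (b) also show that the advantage of the parallel construction over the sequential one is not an artefact of the analysis.

\subsection{Comparison with previous works}

The closest works are \cite{WD,AJW}. They prove upper bounds for particular rules and trees. We are not aware of an earlier lower bound that covers all rules or all trees.

Our lower bounds concern pairwise merging and do not rule out good tests. Sen's tilted span \cite{Sen}, recently revisited by Wilde \cite{Wilde}, avoids the quasi-polynomial loss by enlarging the Hilbert space. One can also threshold the sum of all the projectors, a standard device used for instance in \cite{HLM}. Indeed, $Z^\star:=\{\sum_iZ_i\succeq\delta^2\}$ is $\delta$-accurate with overhead at most $\delta^{-2}$, and it gives $\gamma=m\eps/\eta$ in \eqref{test}. Theorem \ref{thm:arb} is therefore a superpolynomial separation between merging two subspaces at a time and merging all of them at once. Corollary \ref{cor:fanin} describes the range in between. Limitations that apply to all tests, at the level of error exponents, are studied in \cite{MSW,FMVW}.

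Three ingredients have relatives elsewhere. Theorem \ref{thm:arb}(b) is in the spirit of Kahan's matrix \cite{Kahan}, and upper bounds that compound along a tree also occur in tournament pivoting \cite{DGGX}. Whether errors must accumulate under repeated merging is the theme of mergeable summaries \cite{Agarwal}. Finally, Section \ref{sec:stable} passes to a subspace on which certain monotone quantities have stabilized, a device familiar from Banach space theory \cite{James}.

We fix notation in Section \ref{sec:facts} and prove Theorems \ref{thm:cov} and \ref{thm:arb} in Sections \ref{sec:cov} and \ref{sec:arb}. Section \ref{sec:test} contains the application to hypothesis testing, and Section \ref{sec:fanin} treats rules with more than two arguments. An inequality for trees is proved in the Appendix.

\section{Notations and Facts}\label{sec:facts}

For a Hermitian operator $A$ and a real number $a$, we write $\{A\succeq a\}$ and $\{A\succ a\}$ for the spectral projectors of $A$ onto $[a,\infty)$ and $(a,\infty)$. We put $\{A\succ B\}:=\{A-B\succ0\}$. The symbol $P+Q$ always denotes a sum of operators, $\oplus$ denotes an orthogonal sum, and $V\ominus P:=V\cap P^\perp$. Every internal node of a binary tree has exactly two children. The \emph{sequential tree} merges $Z_1$ with $Z_2$, the result with $Z_3$, and so on. It has depth $m-1$.

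\begin{fact}[Jordan's lemma \cite{Jordan}]\label{jordan}
For any two projectors $P$ and $Q$, the space is an orthogonal sum of subspaces of dimension one or two that are invariant under both. On each two-dimensional block, $P$ and $Q$ are lines at an angle in $(0,\pi/2)$.
\end{fact}

On a block with angle $\theta$, the operator $P-Q$ has eigenvalues $\pm\sin\theta$, and $\|(\I-Q)P\|=\sin\theta$. Hence \eqref{acc} is equivalent to
\begin{equation}
\|(\I-Z^\star)Z_i\|\leq\delta\qquad\text{for every }i.\label{acc2}
\end{equation}

\begin{fact}\label{angle}
The angle $\arccos|\ip{f}{f'}|$ between the lines spanned by unit vectors $f$ and $f'$ is a metric. Two ordered pairs of lines with the same angle are related by a unitary.
\end{fact}

The angle between two hyperplanes of a subspace $V$ means the angle between their normal lines in $V$.

\begin{fact}[\cite{Topsoe}]\label{entropy}
The binary entropy, measured in bits, satisfies $h(q)\leq(4q(1-q))^{1/\ln4}\leq2\sqrt q$.
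\end{fact}

A \emph{configuration at} a node $v$ assigns an input subspace to each leaf below $v$. Its \emph{output} is the resulting value at $v$. It is \emph{inside} $V$ if all its inputs are contained in $V$, and then its output is also contained in $V$. The \emph{weight} of a vector $x$ in a configuration is
\[
\wt(x):=\sum_{i\text{ below }v}\|Z_ix\|^2 .
\]
We use two consequences of \eqref{rule} throughout. First, placing $0$ on the other leaves carries a configuration at $v$ to any ancestor of $v$, without changing its output or its weights. In particular, \eqref{acc2} holds at every node. Second, every subspace $P$ is the output at $v$ of a \emph{plain} configuration, which has $P$ on one leaf and $0$ on the others.

The \emph{gain} $G$ of a scheme is the supremum of $\|x\|^2/\wt(x)$ over all configurations and all nonzero vectors $x$ in their outputs. By \eqref{over}, the gain is at most the overhead. \emph{All our lower bounds are proved for the gain.}

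\begin{lemma}\label{basic}
Consider a $\delta$-accurate scheme with $\delta<1$, and let $R$ be either $R_v(P,Q)$ or $R_v(Q,P)$.
\begin{enumerate}
\item[(a)] Every unit vector $f\perp R$ satisfies $\|Pf\|\leq\delta$ and $\|Qf\|\leq\delta$.
\item[(b)] If $P\subseteq Q$, then $R=Q$.
\item[(c)] Let $P\subseteq V$, and let $x\in V$ be a unit vector with $\|Px\|>2\delta$. If $Q=V\cap x^\perp$, then $R=V$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply \eqref{acc2} with plain configurations at the two children of $v$. For (b), we have $R\subseteq Q$, and a unit vector in $Q\ominus R$ would contradict (a). For (c), we have $R\subseteq V$. Suppose that $f\in V\ominus R$ is a unit vector, and write $x=\ip{f}{x}f+x'$. Then $\|x'\|^2=1-|\ip{f}{x}|^2=\|Qf\|^2\leq\delta^2$. This gives $\|Px\|\leq\|Pf\|+\|x'\|\leq2\delta$, a contradiction.
\end{proof}

The next lemma lets us treat all trees together. Consider a binary tree with $M\geq2$ leaves, of which $M_v$ lie below the node $v$. For an internal node $v$ with children $v_1$ and $v_2$, put
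\[
\pi_v:=\frac{M_v}{M},\qquad q_v:=\frac{\min\{M_{v_1},M_{v_2}\}}{M_v}.
\]
Thus $\pi_v$ is the probability that the path from the root to a uniformly random leaf visits $v$. Sums over $v$ run over the internal nodes.

\begin{lemma}\label{tree}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that the numbers $r_v$ vanish at the leaves and do not decrease towards the root. Then
\[
\sum_v\pi_vq_v\,(2r_v-r_{v_1}-r_{v_2})\leq r_{\mathrm{root}}.
\]
\item[(b)] Let $0<B\leq1/6$ and $s:=\log M$. If $0<\mu_v\leq2B$ for all $v$ and $\sum_v\pi_vq_v\mu_v\leq B$, then
\[
\sum_v\pi_v\ln\frac1{\mu_v}\geq s\ln\frac{s}{4B}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}

\subsection{Construction of the optimal scheme}\label{sec:construct}

For $0<\phi\leq\pi/4$, define the covariant rule
\begin{equation}
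R(P,Q):=\{P+Q\succeq2\sin^2\phi\}.\label{bisect}
\end{equation}
It satisfies \eqref{rule} and $R(P,Q)\preceq(P+Q)/(2\sin^2\phi)$.

On a one-dimensional Jordan block, the rule returns $P\vee Q$. On a block with angle $2\beta$, the eigenvalues of $P+Q$ are $2\cos^2\beta$ and $2\sin^2\beta$. The rule therefore returns the whole block if $\beta\geq\phi$, and the bisector of the two lines otherwise. So every line in $P$ or in $Q$ is within angle $\phi$ of a line in $R(P,Q)$.

Use \eqref{bisect} at every node of the balanced tree. The overhead is at most $(2\sin^2\phi)^{-t}$. By Fact \ref{angle}, the scheme is $\sin(t\phi)$-accurate when $t\phi\leq\pi/2$, and it is $(t\sin\phi)$-accurate in all cases. Taking $\phi=\Delta/t$ attains \eqref{covexact}.

\subsection{Proof of the lower bounds}

Fix a covariant scheme of depth $D<d$ that is $(\sin\Delta)$-accurate, where $\Delta<\pi/4$. We may assume that its gain $G$ is finite. For a node $v$ and a subspace $V$ of dimension $n$, we define two numbers.
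\begin{itemize}
\item For $n\geq2$, consider the configurations at $v$ inside $V$ in which the output and some input are both hyperplanes of $V$. Let $r_v(n)$ be the supremum of the angle between two such hyperplanes.
\item For $n\geq1$, let $G_v(n)$ be the supremum of $1/\wt(x)$ over unit vectors $x\in V$ and configurations at $v$ inside $V$ with output $V$.
\end{itemize}
By covariance, neither number depends on the choice of $V$. At a leaf, $r_v(n)=0$ and $G_v(n)=1$. The numbers $r_v(n)$ do not decrease towards the root, and they are at most $\Delta$. For an internal node $v$ with children $v_1,v_2$, put
\[
\phi_v(n):=r_v(n)-\tfrac12\big(r_{v_1}(n)+r_{v_2}(n)\big)\in[0,\Delta].
\]
This is the amount of accuracy spent at $v$. A node that spends little must increase the gain by a large factor.

\begin{lemma}\label{step}
For every internal node $v$ and $2\leq n\leq d$, we have $\phi_v(n)>0$ and
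\[
G_v(n)\geq\frac{G_{v_1}(n-1)+G_{v_2}(n-1)}{4\sin^2\phi_v(n)}.
\]
\end{lemma}
\begin{proof}
Take orthonormal vectors $e_1,e_2\in V$. For real $\alpha$, put
\[
u(\alpha):=\cos\alpha\,e_1+\sin\alpha\,e_2,\qquad H(\alpha):=\spn\{u(\alpha)\}\oplus\big(V\ominus\spn\{e_1,e_2\}\big).
\]
The hyperplanes $H(\alpha)$ and $H(\alpha')$ have angle $|\alpha-\alpha'|$ whenever this number is at most $\pi/2$.

Choose $\phi>\phi_v(n)$ so close to $\phi_v(n)$ that $2\phi+r_{v_1}(n)+r_{v_2}(n)<\pi/2$. Choose angles $a_i$ that occur in the definition of $r_{v_i}(n)$ and satisfy $2\phi+a_1+a_2>2r_v(n)$. By covariance and Fact \ref{angle}, some configuration at $v_1$ inside $V$ has output $H(\phi)$ and an input $H(\phi+a_1)$. Likewise, some configuration at $v_2$ inside $V$ has output $H(-\phi)$ and an input $H(-\phi-a_2)$.

Let $R:=R_v(H(\phi),H(-\phi))\subseteq V$. Accuracy forces $\dim R\geq n-1$. If $R$ were a hyperplane, it would be within angle $r_v(n)$ of both inputs just mentioned. These are at angle $2\phi+a_1+a_2>2r_v(n)$ from each other, which contradicts Fact \ref{angle}. Hence $R=V$.

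The rule at $v$ sees only $H(\phi)$ and $H(-\phi)$, so we may now change the configurations that produce them. Let $0<g_i<G_{v_i}(n-1)$. By covariance, there is a configuration at $v_1$ inside $H(\phi)$ with output $H(\phi)$ and $\wt(u(\phi))\leq1/g_1$. Choose a configuration at $v_2$ in the same way, with $-\phi$ and $g_2$. Together they have output $V$ at $v$.

Put $p:=g_1/(g_1+g_2)$ and $x:=(2p-1)\tan\phi\,e_1+e_2$. Then $\|x\|\geq1$, and
\begin{align*}
\wt(x)&\overset{a}{\leq}\frac{|\ip{u(\phi)}{x}|^2}{g_1}+\frac{|\ip{u(-\phi)}{x}|^2}{g_2}\\
&=4\sin^2\phi\left(\frac{p^2}{g_1}+\frac{(1-p)^2}{g_2}\right)\overset{b}{=}\frac{4\sin^2\phi}{g_1+g_2},
\end{align*}
where $a$ holds because the projection of $x$ onto $H(\pm\phi)$ is a multiple of $u(\pm\phi)$, and $b$ uses the value of $p$. Now let $g_i\uparrow G_{v_i}(n-1)$ and $\phi\downarrow\phi_v(n)$. Since $G$ is finite, $\phi_v(n)$ cannot vanish.
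\end{proof}

The dimension in Lemma \ref{step} changes along the tree, and a rule may behave differently on subspaces of different dimensions. We deal with this by averaging. Let $|v|$ be the depth of $v$, and let $\psi(\phi):=-2\ln(2\sin\phi)$, which is convex and decreasing on $(0,\pi/2]$. For $D<n\leq d$,
\begin{equation}
\ln G\overset{a}{\geq}\ln\sum_{i=1}^m\ \prod_{v\text{ above leaf }i}e^{\psi(\phi_v(n-|v|))}
\overset{b}{\geq}\ln m+\sum_v\pi_v\,\psi\big(\phi_v(n-|v|)\big),\label{unroll}
\end{equation}
where $a$ iterates Lemma \ref{step}, and $b$ is the inequality between the arithmetic and geometric means. Let $\bar\phi_v$ be the average of $\phi_v(n-|v|)$ over $D<n\leq d$. Averaging \eqref{unroll} and using convexity gives
\begin{equation}
\ln G\geq\ln m+\sum_v\pi_v\,\psi(\bar\phi_v).\label{avg}
\end{equation}
On the other hand, Lemma \ref{tree}(a), applied to $r_v(n)$ for each $n$, gives
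\begin{equation}
\sum_v\pi_vq_v\,2\bar\phi_v\leq\frac1{d-D}\sum_{n=2}^d\sum_v\pi_vq_v\,2\phi_v(n)\leq\frac{d-1}{d-D}\,\Delta=:B.\label{budget}
\end{equation}

\subsubsection*{Proof of \eqref{covall}}
Here $D<m$, $d\geq21m$ and $\delta=\sin\Delta\leq1/10$. Thus $\Delta\leq B\leq\frac{21}{20}\Delta\leq1.06\,\delta$. Apply Lemma \ref{tree}(b) with $\mu_v:=2\bar\phi_v\leq2B$. Since $\psi(\bar\phi_v)\geq2\ln(1/\mu_v)$, inequality \eqref{avg} yields
\[
G\geq m\left(\frac t{4B}\right)^{2t}=\left(\frac{t^2}{8B^2}\right)^t\geq\left(\frac t{3\delta}\right)^{2t}.
\]

\subsubsection*{Proof of \eqref{covexact}}
On the balanced tree, $q_v=1/2$ and $\sum_v\pi_v=t$. For large $d$, inequalities \eqref{avg} and \eqref{budget} and the convexity of $\psi$ give $\ln G\geq t\ln2+t\psi(B/t)$. This says that $G\geq(2\sin^2(B/t))^{-t}$. As $d\to\infty$ we have $B\to\Delta$, which matches Section \ref{sec:construct}.\hfill\qed

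\section{Proof of Theorem \ref{thm:arb}}\label{sec:arb}

Without covariance, we cannot rotate a configuration into a convenient position. Nearby subspaces may also be treated quite differently. We therefore build configurations whose outputs agree exactly, using Lemma \ref{basic}.

\subsection{Proof of part (b)}

Fix $\beta\in(2\delta,1)$. Let the subtree at $v$ have depth $j$, let $\dim V=j+1$, and let $x\in V$ be a unit vector. We claim that some configuration at $v$ inside $V$ has output $V$ and $\wt(x)\leq\beta^{2j}$.

This is clear for $j=0$. For $j\geq1$, choose a hyperplane $P$ of $V$ with $\|Px\|=\beta$. At a child whose subtree has depth $j-1$, apply the claim to $P$ and $Px/\beta$. At the other child, use a plain configuration for $V\cap x^\perp$, which adds nothing to $\wt(x)$. By Lemma \ref{basic}(c), the output is $V$. This proves the claim, and letting $\beta\downarrow2\delta$ gives $G\geq(2\delta)^{-2D}$.\hfill\qed

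\subsection{Construction of a skeleton and a stable subspace}\label{sec:stable}

We turn to part (a). Put $K:=(t/(96\delta^2))^{t/2}>1$, and suppose that a $\delta$-accurate scheme has gain $G<K$. We obtain a contradiction when $d$ is large.

We first reserve every other level of the tree for applications of Lemma \ref{basic}. Put $\alpha(v)=\alpha'(v)=1$ at the leaves. At a node $v$ with children $w_1,w_2$, put
\[
\alpha(v):=\alpha'(w_1)+\alpha'(w_2),\qquad\alpha'(v):=\max\{\alpha(w_1),\alpha(w_2)\}.
\]
Then $\alpha(v)\alpha'(v)\geq\sum_i\alpha(w_i)\alpha'(w_i)$, so this product is at least $m$ at the root. Hence some node $v_0$, either the root or one of its children, has $\alpha(v_0)\geq\sqrt m$.

We define a binary tree with root $v_0$, called the \emph{skeleton}. Let $v$ be a skeleton node that is not a leaf, and let $w_1,w_2$ be its children in the original tree. If $w_i$ is a leaf, put $v_i:=w_i$. Otherwise, let $v_i$ be a child of $w_i$ with the larger value of $\alpha$. The children of $v$ in the skeleton are $v_1$ and $v_2$. Since $\alpha(v)=\alpha(v_1)+\alpha(v_2)$, the skeleton has
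\begin{equation}
M=\alpha(v_0)\geq\sqrt m\label{skeleton}
\end{equation}
leaves. In particular, $M\geq2$.

Let $N:=\lceil4K\rceil$. Put $L_v:=0$ at the skeleton leaves and $L_v:=4+N(L_{v_1}+L_{v_2})$ at the other skeleton nodes. Put $L:=L_{v_0}+1$.

For a nonzero subspace $H$, let $\Gamma_v(H)$ be the supremum of $1/\wt(x)$ over configurations at $v$ inside $H$ and unit vectors $x$ in their outputs. This number lies in $[1,G]$ and equals $1$ at a leaf. It does not decrease when we enlarge $H$ or replace $v$ by an ancestor.

\begin{lemma}\label{stable}
If $d$ is large enough in terms of $m$ and $\delta$, there are an integer $n\geq1$ and a subspace $H$ of dimension $Ln$ with the following property. For every skeleton node $v$ and every $n$-dimensional subspace $A\subseteq H$,
\begin{equation}
\Gamma_v(A)>\tfrac12\,\Gamma_v(H).\label{stab}
\end{equation}
\end{lemma}
\begin{proof}
Start from a subspace of dimension $L^J$, where $J>2m\log K+1$ is an integer. If the current subspace fails the property, replace it by a subspace $A$ that violates \eqref{stab}. This divides the dimension by $L$. It also divides the product of the numbers $\Gamma_v$, over all skeleton nodes, by at least $2$. That product lies in $[1,K^{2m}]$, so the process stops after at most $2m\log K$ replacements. There are finitely many trees with $m$ leaves, so the required dimension depends only on $m$ and $\delta$.
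\end{proof}

Fix such an $H$, and write $\Gamma_v:=\Gamma_v(H)$. Put $\lambda_v:=0$ at the skeleton leaves. At the other skeleton nodes, define $\theta_v>0$ and $\lambda_v$ by
\begin{align}
\theta_v^2&:=\frac{\max\{\Gamma_{v_1},\Gamma_{v_2}\}}{4\Gamma_v}\in\left[\frac1N,\frac14\right],\label{theta}\\
\lambda_v&:=\max\left\{\lambda_{v_1},\ \lambda_{v_2},\ \min\{\lambda_{v_1},\lambda_{v_2}\}+\frac{\theta_v^2}3\right\}.\label{lambda}
\end{align}

\subsection{Construction of an inaccurate configuration}

We will give the rule at $v$ two subspaces that contain lines at an angle of order $\theta_v$. Returning their whole span would produce a gain larger than $\Gamma_v$, so the rule must discard a direction. The next lemma shows that the resulting errors can be made to accumulate.

\begin{lemma}\label{drift}
Let $v$ be a skeleton node and $g\in H$ a unit vector. Let $F\subseteq H$ be a subspace orthogonal to $g$, with $\dim F=L_vn$. There is a configuration at $v$ inside $\spn\{g\}\oplus F$, with output $R$, and a unit vector $z$ in one of its inputs, such that the number $\lambda:=\dist(z,R\vee\spn\{g\})^2$ satisfies
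\begin{equation}
\lambda\geq\lambda_v,\qquad|\ip{g}{z}|^2\geq1-3\lambda.\label{driftprop}
\end{equation}
\end{lemma}

Note that accuracy always gives $\lambda\leq\delta^2$.

\begin{proof}
We use induction on the skeleton. At a leaf, take the input $\spn\{g\}$ and $z=g$. If $\lambda_v=\lambda_{v_i}$ for some $i$, use the statement for $v_i$ and place $0$ on the remaining leaves. We may therefore assume that $\lambda_v=\min_i\lambda_{v_i}+\theta^2/3$, where $\theta:=\theta_v$. As above, $w_1,w_2$ denote the children of $v$ in the original tree.

\medskip\noindent\emph{Step 1: two subspaces to be merged.}
Choose unit vectors $y_1,y_2\in F$ and subspaces $A_i,F_{ij}\subseteq F$, for $i\in\{1,2\}$ and $1\leq j\leq N$. We take all of them mutually orthogonal, with $\dim A_i=n$ and $\dim F_{ij}=L_{v_i}n$. The definition of $L_v$ leaves enough room. Put
\[
c_i:=\sqrt{1-\theta^2}\,g+\theta y_i.
\]
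Apply the induction hypothesis to $v_i$, $c_i$ and $F_{ij}$. We obtain a configuration with output $R_{ij}$, a vector $z_{ij}$ and a number $\lambda_{ij}$. Write
\[
R_{ij}\vee\spn\{c_i\}=\spn\{c_i\}\oplus W_{ij},\qquad W_{ij}\subseteq F_{ij}.
\]
If $w_i$ is not a leaf, then \eqref{stab} gives a configuration at $v_i$ inside $A_i$, with output $X_i$, and a unit vector $a_i\in X_i$ of weight less than $2/\Gamma_{v_i}$. If $w_i$ is a leaf, put $X_i:=0$ and $a_i:=0$. Define
\[
P_i':=X_i\oplus W_{i1}\oplus\dots\oplus W_{iN},\qquad P_i:=\spn\{c_i\}\oplus P_i',\qquad R:=R_v(P_1,P_2).
\]

\medskip\noindent\emph{Step 2: two ways of producing $P_i$.}
We claim that $P_i$ is the output at $w_i$ of each of the following:
\begin{enumerate}
\item[(i)] for every $j$, a configuration inside $\spn\{g\}\oplus F$ with an input that contains $z_{ij}$;
\item[(ii)] a configuration inside $P_i$ in which $\wt(c_i+a_i)<2/\Gamma_{v_i}$.
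\end{enumerate}
If $w_i$ is a leaf, then $P_i=\spn\{c_i\}$, $z_{ij}=c_i$ and $\Gamma_{v_i}=1$. The input $P_i$ serves for both purposes.

Otherwise, $w_i$ has a second child besides $v_i$. For (i), use the configuration with output $R_{ij}$ at $v_i$, and a plain configuration for $P_i$ at the second child. Since $R_{ij}\subseteq P_i$, Lemma \ref{basic}(b) shows that the output is $P_i$.

For (ii), use the configuration with output $X_i$ at $v_i$, and a plain configuration for $P_i\cap(c_i+a_i)^\perp$ at the second child. The unit vector $(c_i+a_i)/\sqrt2$ has a projection of length $1/\sqrt2>2\delta$ onto $X_i$. By Lemma \ref{basic}(c), the output is $P_i$. The inputs below $v_i$ lie in $A_i$, which is orthogonal to $c_i$, and the plain input is orthogonal to $c_i+a_i$. This gives the bound on the weight. These inputs lie in $P_i\vee A_i$ and need not lie in $P_i$ itself. So (ii) holds with ``inside $P_i\vee A_i$'' in place of ``inside $P_i$'', and this is the form we use.

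\medskip\noindent\emph{Step 3: the rule discards a direction.}
We show that $R\neq P_1\vee P_2$. By symmetry, assume that $\Gamma_{v_1}\geq\Gamma_{v_2}$. Use configuration (ii) at $w_1$ and a plain configuration for $P_2$ at $w_2$. This is a configuration at $v$ inside $H$, with output $R$.

Let $u$ be the unit vector in $\spn\{c_1,c_2\}$ with $u\perp c_2$ and $\beta:=\ip{c_1}{u}>0$. Since $\ip{c_1}{c_2}=1-\theta^2$, we have $\beta^2=1-(1-\theta^2)^2\leq2\theta^2$. The vector $x:=u+\beta a_1$ lies in $P_1\vee P_2$ and has norm at least $1$. Moreover,
\[
\wt(x)\overset{a}{<}\frac{2\beta^2}{\Gamma_{v_1}}\leq\frac{4\theta^2}{\Gamma_{v_1}}\overset{b}{=}\frac1{\Gamma_v},
\]
where $a$ holds because $x\perp P_2$ and the projection of $x$ onto $P_1\vee A_1$ is $\beta(c_1+a_1)$, and $b$ is \eqref{theta}. By the definition of $\Gamma_v$, the vector $x$ cannot belong to $R$.

\medskip\noindent\emph{Step 4: the error grows.}
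Put
\[
E:=\spn\{g,y_1,y_2\}\oplus P_1'\oplus P_2'.
\]
The subspace $P_1\vee P_2$ is a hyperplane of $E$. By Step 3, $R$ has codimension at least two in $E$. So there is a unit vector $f\in E$ orthogonal to both $R$ and $g$. Lemma \ref{basic}(a) gives $\|P_i'f\|\leq\delta$ for both $i$. Therefore
\[
|\ip{y_1}{f}|^2+|\ip{y_2}{f}|^2\geq1-2\delta^2\geq0.98 .
\]
Fix $i$ with $|\ip{y_i}{f}|\geq0.7$, so that $|\ip{c_i}{f}|\geq0.7\,\theta$. The subspaces $W_{i1},\dots,W_{iN}$ are mutually orthogonal and contained in $P_i'$. By \eqref{theta}, we can fix $j$ with
\[
\|W_{ij}f\|\leq\delta/\sqrt N\leq0.1\,\theta .
\]
Use configuration (i) for this $j$ at $w_i$, and a plain configuration for $P_{3-i}$ at $w_{3-i}$. The output at $v$ is again $R$. Take $z:=z_{ij}$, and decompose it as
\[
z=\ip{c_i}{z}\,c_i+W_{ij}z+z',\qquad z'\in F_{ij}\ominus W_{ij}.
\]
Here $z'\perp E$ and $\|z'\|^2=\lambda_{ij}\leq\delta^2$. The induction hypothesis gives $|\ip{c_i}{z}|\geq\sqrt{1-3\delta^2}>0.98$. Hence
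\begin{align*}
\lambda&\overset{a}{\geq}\|z'\|^2+|\ip{f}{z}|^2\\
&\overset{b}{\geq}\lambda_{ij}+(0.98\cdot0.7-0.1)^2\,\theta^2\\
&\geq\lambda_{ij}+\frac{\theta^2}3\ \overset{c}{\geq}\ \lambda_v,
\end{align*}
where $a$ holds because $R\vee\spn\{g\}\subseteq E\cap f^\perp$ and $z-z'\in E$, $b$ uses the choices of $i$ and $j$, and $c$ uses $\lambda_{ij}\geq\lambda_{v_i}$. Finally,
\[
|\ip{g}{z}|^2=(1-\theta^2)\,|\ip{c_i}{z}|^2\geq1-\theta^2-3\lambda_{ij}\geq1-3\lambda .
\]
This proves \eqref{driftprop}.
\end{proof}

\subsection{Proof of part (a)}

Since $\dim H>L_{v_0}n$, Lemma \ref{drift} applies at $v_0$ and gives $\lambda_{v_0}\leq\delta^2$. Put $\mu_v:=4\theta_v^2$ and $B:=12\delta^2\leq1/6$. By \eqref{lambda}, the numbers $\lambda_v$ do not decrease towards $v_0$, and
\[
\mu_v\leq12\,(2\lambda_v-\lambda_{v_1}-\lambda_{v_2})\leq2B .
\]
Lemma \ref{tree}(a), applied to the skeleton, now gives $\sum_v\pi_vq_v\mu_v\leq B$.

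By \eqref{theta}, we have $\Gamma_{v_i}\leq\mu_v\Gamma_v$ for both $i$. Thus $\Gamma_{v_0}$ is at least the product of the numbers $1/\mu_v$ along any skeleton path from $v_0$ to a leaf. With $s:=\log M$, we obtain
\[
\ln G\geq\ln\Gamma_{v_0}\overset{a}{\geq}\sum_v\pi_v\ln\frac1{\mu_v}\overset{b}{\geq}s\ln\frac s{48\delta^2}\overset{c}{\geq}\frac t2\ln\frac t{96\delta^2}=\ln K,
\]
where $a$ averages over the paths, $b$ is Lemma \ref{tree}(b), and $c$ uses \eqref{skeleton} and $t/(96\delta^2)>1$. This contradicts $G<K$ and proves \eqref{arball}.\hfill\qed

\section{Asymmetric Composite Hypothesis Testing}\label{sec:test}

Requirement \eqref{test} concerns only Neyman--Pearson projectors and a single value of $\eps$. The next lemma shows that it still forces accuracy and bounded gain.

\begin{lemma}\label{translate}\leavevmode
\begin{enumerate}
\item[(a)] A family of $\delta$-accurate schemes with overhead at most $\eta/(m\eps)$ achieves the additive term $\delta^2$.
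\item[(b)] Suppose that a family of schemes achieves the additive term $\gamma$. Restrict its member on $\CC^{d+1}$ to inputs contained in $\CC^d$. The resulting scheme is $\sqrt\gamma$-accurate and has gain at most $\eta/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{over}, we have $\tr[Z^\star\rho]\leq\eta$. Let $X_+$ be the positive part of $\sigma_i-2^{-k_i}\rho$. It is supported on $Z_i$ and has trace at most $1$. By \eqref{acc2},
\[
\tr[\Pi^\star\sigma_i]\leq2^{-k_i}+\tr[\Pi^\star X_+]\leq2^{-k_i}+\|Z_i(\I-Z^\star)Z_i\|\leq2^{-k_i}+\delta^2 .
\]

(b) The restriction is a scheme by \eqref{rule}. Let $Z_1,\dots,Z_m\subseteq\CC^d$ be any inputs, and let $\rho$ be an invertible state on $\CC^{d+1}$ with $\tr[Z_i\rho]\leq\eps$ for all $i$. Any invertible state close enough to the pure state $\rho_0$ orthogonal to $\CC^d$ has this property.

We realize each $\I-Z_i$ as a projector $\{2^{-k_i}\rho\succ\sigma_i\}$. If $Z_i=0$, take $\sigma_i=\rho$ and $k_i=-1$. Otherwise, choose a state $\omega_i$ with support exactly $Z_i$, a number $k_i>0$, and a number $\xi>0$ smaller than the least eigenvalue of $2^{-k_i}\rho$. Put
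\[
\sigma_i:=2^{-k_i}\rho-\xi(\I-Z_i)+\big(1-2^{-k_i}+\xi\,\tr[\I-Z_i]\big)\,\omega_i .
\]
This is an invertible state, and the positive eigenspace of $2^{-k_i}\rho-\sigma_i$ is $\I-Z_i$.

As $k_i\to\infty$, we have $\sigma_i\to\omega_i$, while $Z^\star$ does not change. Hence \eqref{test} gives $\tr[(\I-Z^\star)\omega_i]\leq\gamma$. Letting $\omega_i$ approach an arbitrary pure state in $Z_i$ proves \eqref{acc2} with $\delta=\sqrt\gamma$.

Now suppose that a unit vector $x\in Z^\star$ has $\wt(x)<\eps/\eta$. Choose $p\in(\eta,1)$ with $p\wt(x)<\eps$. Take $\rho$ invertible and sufficiently close to $p\,|x\rangle\langle x|+(1-p)\rho_0$. Then $\tr[Z_i\rho]\leq\eps$ for all $i$, but $\tr[Z^\star\rho]>\eta$. With the states $\sigma_i$ constructed above, this contradicts \eqref{test}.
\end{proof}

Negative thresholds were used only to admit the trivial test $\Pi_i=\I$ as an input.

\subsection*{Proof of Corollary \ref{cor:test}}

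Restriction to $\CC^d$ preserves covariance. By Lemma \ref{translate}(b), our lower bounds on the gain, taken at $\delta=\sqrt\gamma$ and for large $d$, are lower bounds on $\eta/\eps$. Theorem \ref{thm:cov}(a), Theorem \ref{thm:arb}(b) and Theorem \ref{thm:arb}(a) give, respectively,
\[
\frac\eta\eps\geq\left(\frac{t^2}{9\gamma}\right)^t,\qquad\frac\eta\eps\geq(4\gamma)^{-(m-1)},\qquad\frac\eta\eps\geq m^{\frac12\log\log m}.
\]
These imply the three converse statements.

For achievability in (a), use \eqref{bisect} with $\sin^2\phi=(\eps/\eta)^{1/t}$. This is at most $1/2$ because $\eta\geq m\eps$. The scheme is $(t\sin\phi)$-accurate and has overhead at most $\eta/(m\eps)$, so Lemma \ref{translate}(a) applies.

For achievability in (b), put $\delta^2:=4(\eps/\eta)^{1/(m-1)}<1$. Merge the partial union $P$ with the next input $Q$ by
\[
R(P,Q):=P\oplus\{(\I-P)Q(\I-P)\succ\delta^2\}.
\]
This is the complement of the rule of \cite{WD}, oriented so that the partial union is kept intact. It contains $P$ and satisfies $\|(\I-R(P,Q))Q\|\leq\delta$, so the scheme is $\delta$-accurate. A Jordan block with angle $\theta$ is returned whole only if $\sin\theta>\delta$. On such a block, the least eigenvalue of $P+Q$ is $1-\cos\theta\geq\delta^2/2$. Hence $R(P,Q)\preceq(2/\delta^2)(P+Q)$, and the overhead is at most
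\[
\left(\frac2{\delta^2}\right)^{m-1}=\frac{\eta}{2^{m-1}\eps}\leq\frac\eta{m\eps}.
\]
Lemma \ref{translate}(a) completes the proof.\hfill\qed

\section{Merging More Than Two Subspaces at a Time}\label{sec:fanin}

Suppose now that each internal node has between $2$ and $b$ children. We require that its rule return a subspace of the span of its arguments. We also require that it return $P$ when one argument is $P$ and the others are $0$.

\begin{corollary}\label{cor:fanin}
Let $2\leq b\leq m$ and $s:=\log m/\log b$. Theorems \ref{thm:cov}(a) and \ref{thm:arb}(a) hold for these schemes, with the lower bounds $(s/(3\delta))^{2s}$ and $(s/(96\delta^2))^{s/2}$, respectively. In every dimension, some covariant $\delta$-accurate scheme has overhead at most $(\lceil s\rceil/\delta)^{2\lceil s\rceil}$. Hence, for fixed $\delta\leq1/10$, an overhead polynomial in $m$ can be guaranteed in all dimensions if and only if $b\geq(\log m)^{\Omega(1)}$.
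\end{corollary}
\begin{proof}
At each node, keep the two children with the most leaves below them. Place $0$ on all the leaves that are dropped. What remains is a binary scheme with the same accuracy and no larger gain. It is covariant if the original scheme is.

This scheme has at least $m^{1/p}=2^s$ leaves, where $p:=\log b$. Indeed, let $m_1\geq m_2$ be the numbers of leaves below the two children kept at a node. Convexity of $x\mapsto x^p$ gives
\[
\big(m_1^{1/p}+m_2^{1/p}\big)^p\geq m_1+(2^p-1)m_2=m_1+(b-1)m_2 .
\]
The right side is at least the number of leaves below the node, so the count follows by induction. Both lower bounds increase with $t$ for $t\geq1$, which proves the first statement.

For the upper bound, take a tree of depth at most $\lceil s\rceil$ and put $\delta':=\delta/\lceil s\rceil$. At each node use $R:=\{\sum_jP_j\succeq\delta'^2\}$. Then $R\preceq\delta'^{-2}\sum_jP_j$. Also $(\I-R)P_j(\I-R)\preceq\delta'^2\I$, so $\|(\I-R)P_j\|\leq\delta'$. Along a path, these errors add and these factors multiply.

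For fixed $\delta$, the two bounds show that polynomial overhead is possible exactly when $\log s=O(\log b)$. This is equivalent to $b\geq(\log m)^{\Omega(1)}$.
\end{proof}

\begin{remark}\label{random}
The exponent in Theorem \ref{thm:cov} needs the rules to be deterministic. Let $t$ be an integer and $\lambda:=\delta/t\leq1/2$. At each node of the balanced tree, use $R:=\{P+Q\succeq\xi\}$, where $\xi$ is independent and uniform on $(0,2\lambda]$. Then $\mathbb E[R]\preceq(P+Q)/(2\lambda)$.

On a Jordan block with angle $2\beta$, we have $\mathbb E[R]=\mathrm{diag}(1,p)$ in the eigenbasis of $P+Q$, where $p=\min\{1,\sin^2\beta/\lambda\}$. If $p<1$, then
\[
\frac{\cos^2\beta}{1+\lambda}+\frac{\sin^2\beta}{p+\lambda}\leq\frac1{1+\lambda}+\frac\lambda{1+\lambda}=1 .
\]
Hence $P,Q\preceq\mathbb E[R]+\lambda\I$, which also holds trivially on the remaining blocks. By conditioning level by level, $\mathbb E[Z^\star]$ satisfies \eqref{acc} and \eqref{over} with $K=(t/(2\delta))^t$. This is roughly the square root of \eqref{covexact}.
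\end{remark}

\section{Conclusion}

For deterministic schemes that use each input once, the best dimension-independent overhead at fixed accuracy $\delta\leq1/10$ is $m^{\Theta(\log\log m)}$. The reason is that a subspace does not record which of its directions were inputs and which arose as differences of nearly parallel inputs. The same subspace can arise in both ways, and the next rule must serve both cases.

Three questions remain open. For covariant rules the constant in front of $\log\log m$ is $2$, whereas for arbitrary rules we only place it between $1/2$ and $2$. We have not proved a lower bound for randomized rules such as the one in Remark \ref{random}. Finally, our arguments do not cover constructions that reuse an input or a partial union.

\section{Appendix}

\subsection{Proof of Lemma \ref{tree}}

(a) Follow the path from the root to a uniformly random leaf. It uses the edge from $v$ to $v_i$ with probability $M_{v_i}/M\geq\pi_vq_v$. The differences $r_v-r_{v_i}$ are nonnegative, and they add up to $r_{\mathrm{root}}$ along every path. Taking the expectation proves the claim.

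(b) Fix an internal node $v$. Write $q:=q_v$, $h:=h(q_v)\in(0,1]$ and $a:=\mu_v/(2B)\in(0,1]$. Then
\begin{align*}
\ln\frac1a+2sqa&\overset{a}{\geq}h\ln\frac1a+2sqa\\
&\overset{b}{\geq}h+h\ln\frac{2sq}h\\
&\overset{c}{\geq}h+h\ln\frac s2-(1-h),
\end{align*}
where the first step uses $a\leq1$ and $h\leq1$. Step $b$ is the inequality $y-\ln y\geq1$ at $y=2sqa/h$. Step $c$ uses $q\geq h^2/4$, from Fact \ref{entropy}, together with $h\ln h\geq h-1$.

Since $B\leq1/6$, we have $\ln\frac1{2B}\geq1$, and therefore $\ln\frac1{2B}\geq h\ln\frac1{2B}+(1-h)$. Adding this to the previous inequality gives
\[
\ln\frac1{\mu_v}+\frac{s\,q_v\mu_v}B\geq h(q_v)\left(1+\ln\frac s{4B}\right).
\]
Multiply by $\pi_v$ and sum over $v$. The chain rule for the entropy of a uniformly random leaf gives $\sum_v\pi_vh(q_v)=s$. Using $\sum_v\pi_vq_v\mu_v\leq B$, we conclude that
\[
\sum_v\pi_v\ln\frac1{\mu_v}+s\geq s+s\ln\frac s{4B},
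\]
which is the required bound.\hfill\qed

\end{document}
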